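# The Accuracy of Resampling Procedures with Empirical Beta Copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kiriliouk, Segers and Tsukahara proved that resampling from the empirical beta copula is consistent for the empirical copula process, and they left its higher-order asymptotics open. We determine the accuracy of the method in every dimension. Under their hypothesis alone, we bound the bounded Lipschitz error of the bootstrap for every sample size $n$. Under a density condition met by standard copula families, we obtain a second-order expansion of the bootstrapped processes in the supremum norm. The expansion shows that the error has exact order $n^{-1/4}(\log n)^{1/2}$, gives its limit law at a point, and allows the schemes to be compared. Finally, lowering the degree of the beta distributions from $n$ to $n^{2/3}$ improves the rate to $n^{-1/3+\varepsilon}$, and the exponent $1/3$ is minimax optimal.

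## 1 Introduction

Consider a random sample $X_i=(X_{i1},\dots,X_{id})$, $i\in\{1,\dots,n\}$, from a continuous distribution function $F$ with copula $C$, where $n,d\ge2$. Write $\mathbb F_n$ for the empirical distribution function, $\mathbb F_{nj}$ for its margins, and $R_{ij}=n\mathbb F_{nj}(X_{ij})$ for the ranks. The empirical copula [6] and its rank-based variant are
$$
\mathbb C_n(u)=\mathbb F_n\bigl(\mathbb F_{n1}^-(u_1),\dots,\mathbb F_{nd}^-(u_d)\bigr),\qquad
\tilde{\mathbb C}_n(u)=\frac1n\sum_{i=1}^n\prod_{j=1}^d 1\{R_{ij}/n\le u_j\},
$$
for $u\in[0,1]^d$. They differ by at most $d/n$.

For a function $z$ on $[0,1]^d$, let $B_rz(u)=\mathrm E\,z(S/r)$ be its Bernstein polynomial of degree $r$, where $S$ has independent components $S_j\sim\operatorname{Bin}(r,u_j)$. Put $B=B_n$, and let $B_\infty$ be the identity. The empirical beta copula [17] is $\mathbb C_n^\beta=B\tilde{\mathbb C}_n$.

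Kiriliouk, Segers and Tsukahara [11] proposed drawing bootstrap samples from $\mathbb C_n^\beta$. Their main result says that the resulting processes have the same conditional limit as those of the ordinary bootstrap. Such a result gives no rate and cannot distinguish between the schemes, which they compared by simulation. They closed by pointing to higher-order asymptotics as an open problem.

This paper replaces their convergence statement with a finite-sample bound and with an expansion. The second term of the expansion is explicit, and it determines the exact rate. It also suggests two improvements of the method: a different centering and a lower degree.

Section 2 reviews earlier work. Section 3 contains the bound, the expansion, the exact rate and the optimal degree. The schemes are compared in Section 4, and Section 5 lists some remaining questions. The proofs are collected in the Appendix.

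## 2 Review on bootstrapping empirical beta copula processes

### 2.1 Consistency

The usual hypothesis, due to Segers [16], is the following.

**Condition 2.1** For every $j$, the derivative $\dot C_j=\partial C/\partial u_j$ exists and is continuous on $\{u\in[0,1]^d:0<u_j<1\}$.

We set $\dot C_j(u)=0$ if $u_j\in\{0,1\}$. Let $\mathbb U$ be a $C$-pinned Brownian sheet, that is, a continuous centered Gaussian process with covariance $C(u\wedge v)-C(u)C(v)$. Denote its margins by $\xi_j(t)=\mathbb U(1,\dots,t,\dots,1)$, and put
$$
\xi(u)=\bigl(\xi_1(u_1),\dots,\xi_d(u_d)\bigr),\qquad \mathbb G(u)=\mathbb U(u)-\sum_{j}\dot C_j(u)\,\xi_j(u_j).
$$
Under Condition 2.1, both $\mathbb G_n=\sqrt n(\mathbb C_n-C)$ and $\mathbb G_n^\beta=\sqrt n(\mathbb C_n^\beta-C)$ converge weakly to $\mathbb G$ in $\ell^\infty([0,1]^d)$ [16, 17].

A star marks an estimator computed from $n$ draws with replacement from the data. The symbol $\#$ marks one computed from $n$ draws from $\mathbb C_n^\beta$. The processes studied in [11] are
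$$
\begin{gathered}
\tilde\alpha_n=\sqrt n(\tilde{\mathbb C}_n^*-\tilde{\mathbb C}_n),\qquad \alpha_n^\beta=B\tilde\alpha_n,\\
\alpha_n^{\#}=\sqrt n(\mathbb C_n^{\#}-\mathbb C_n),\qquad
\tilde\alpha_n^{\#}=\sqrt n(\tilde{\mathbb C}_n^{\#}-\tilde{\mathbb C}_n),\qquad
\alpha_n^{\beta\#}=B\tilde\alpha_n^{\#}.
\end{gathered}\tag{1}
$$
Let $\mathrm P^*$ and $\mathrm E^*$ denote probability and expectation given the data. The error of a bootstrapped process $\alpha$ for a target process $\mathbb Y$ is
$$
\delta(\alpha,\mathbb Y)=\sup_{h\in \mathrm{BL}_1}\bigl|\mathrm E^*h(\alpha)-\mathrm E\,h(\mathbb Y)\bigr|,
$$
where $\mathrm{BL}_1$ consists of the 1-Lipschitz maps from $\ell^\infty([0,1]^d)$ to $[-1,1]$. For fixed $n$, the processes $\mathbb G_n$, $\mathbb G_n^\beta$ and those in (1) take finitely many values, so no measurability problem arises.

**Theorem 2.2** ([11, Propositions 3.1 and 3.3]; see [4, 9] for $\tilde\alpha_n$) *Under Condition 2.1, $\delta(\alpha,\mathbb G)\to0$ in probability for every $\alpha$ in (1).*

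Kojadinovic and Yi [13] extended this theorem to resampling from a broad class of smooth estimators. Weighted metrics for $\mathbb G_n^\beta$ are treated in [1], and weaker metrics for nonsmooth copulas in [3]. These are first-order results.

### 2.2 Rates

Stute's representation [12, 16] bounds the linearization error of $\mathbb G_n$ and $\mathbb G_n^\beta$, but it does not concern resampling. Strong approximations for weighted bootstraps of the empirical copula are given in [2]. For bootstrapped empirical processes indexed by a VC-type class with covering exponent $v$, the recent couplings in [5] have rate $n^{-1/(4+2v)}$ up to logarithms. We know of no rate for resampling from $\mathbb C_n^\beta$, and of no exact order or second-order term for any process in (1).

Our results are modeled on those for a single sample quantile. There, the bootstrap error has order $n^{-1/4}$ [18], it has a Gaussian limit [8], and smoothing improves its order [8, 10]. As an auxiliary tool we use the martingale embedding method of Eldan, Mikulincer and Zhai [7], together with the dyadic factorization of orthants from discrepancy theory [14]. No novelty is claimed for the resulting Lemmas A.1 and A.2.

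## 3 Accuracy of resampling with empirical beta copulas

We embed the sampling algorithm of [11] in a family indexed by a degree $r$.

> **Algorithm 3.1** Repeat the following $n$ times, independently.
> 1. Choose $I$ uniformly from $\{1,\dots,n\}$ and put $k_j=\lceil rR_{Ij}/n\rceil$.
> 2. Return a vector with independent $\operatorname{Beta}(k_j,r+1-k_j)$ components.

The output is a sample from the empirical Bernstein copula $\mathbb C_{n,r}=B_r\tilde{\mathbb C}_n$ of [15]. The choice $r=n$ is that of [11]. For $r=\infty$ we return $(R_{Ij}/n)_j$ itself, which is the ordinary bootstrap. With $\mathbb C_{n,r}^{\#}$ the empirical copula of the output, define
$$
\alpha_{n,r}=\sqrt n\,(\mathbb C_{n,r}^{\#}-\mathbb C_{n,r}).
$$
In particular, $\alpha_{n,n}=\sqrt n(\mathbb C_n^{\#}-\mathbb C_n^\beta)$ is a recentered version of $\alpha_n^{\#}$.

From now on, $\alpha$ is any of the processes in (1) or $\alpha_{n,n}$, and $\mathbb Y$ is any of $\mathbb G$, $\mathbb G_n$, $\mathbb G_n^\beta$. We write
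$$
\sigma(t)=\sqrt{t(1-t)},\qquad \theta_n=n^{-1/4}(\log n)^{1/2}.
$$

### 3.1 A bound under first-order smoothness

Let $w=\sigma\sqrt{\log(1/\sigma^2)}$, with $w(0)=w(1)=0$. Condition 2.1 makes $g_j(u)=w(u_j)\dot C_j(u)$ continuous on the closed cube. With $|\cdot|$ the maximum norm, the modulus
$$
\omega(h)=\max_j\sup_{|u-v|\le h}|g_j(u)-g_j(v)|
$$
therefore tends to zero with $h$. Hence the next result contains Theorem 2.2.

**Theorem 3.2** *Under Condition 2.1, for all $n\ge2$,*
$$
\mathrm E\,\delta(\alpha,\mathbb Y)\le K\,\omega(n^{-1/2}),
$$
*where $K$ depends only on $d$.*

### 3.2 Second-order expansion and exact rate

**Condition 3.3** The copula $C$ has a positive, continuously differentiable density $c$ on $(0,1)^d$, with bivariate margins $c_{jk}$. For some $L$, all $j\ne k$ and all $u_j,u_k\in(0,1)$,
$$
c_{jk}(u_j,u_k)\le\frac{L}{\sigma(u_j)\sigma(u_k)},\qquad
\int\frac{\{\partial_jc(u)\}^2}{c(u)}\,\mathrm du_{-j}\le\frac{L}{\sigma^4(u_j)} .
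$$

Denote the class of these copulas by $\mathcal C(L)$. Unbounded densities and tail dependence are allowed.

A sufficient condition is $|\partial_j\log c(u)|\le K/\sigma^2(u_j)$ for all $j$. Indeed, $c_{jk}(s,t)$ then changes by a bounded factor when $s$ moves by $\sigma^2(s)/2$. Since it integrates to one in $s$, we get $c_{jk}(s,t)\le K'/\sigma^2(s)$, and likewise in $t$. Differentiation gives this sufficient condition for the bivariate Frank, Gumbel–Hougaard and positively dependent Clayton copulas.

Nonsingular Gauss copulas also qualify. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The integral in Condition 3.3 is a constant times $\varphi(\Phi^{-1}(u_j))^{-2}$, while $c_{jk}\le K/\varphi(\Phi^{-1}(u_j))$ and $\sigma^2\le K\varphi\circ\Phi^{-1}$.

Let $T(u)$ be the projection of $u-\xi(u)/\sqrt n$ onto the unit cube. We write $O_\prec(a_n)$ for a term whose supremum norm is at most $Kn^\varepsilon a_n$ in $L^p$, for every $p\ge1$ and $\varepsilon>0$, with $K=K(p,\varepsilon,d,L)$.

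**Theorem 3.4** *Let $C\in\mathcal C(L)$. The following hold on an extension of the probability space.*

*(i) For some version of $\mathbb U$, we have $\mathbb G_n=\mathbb G\circ T+O_\prec(n^{-3/8})$.*

*(ii) If $n^{2/3}\le r\le n$ or $r=\infty$, then, for some version of $\mathbb U$ independent of the data,*
$$
\alpha_{n,r}=\mathbb G\circ T+\bigl\{(B_r\mathbb G_n)\circ T-B_r\mathbb G_n\bigr\}+O_\prec(n^{-1/3}).\tag{2}
$$

*(iii) With $e,f,b\in\{0,1\}$ as in Table 1, and for some version of $\mathbb U$ independent of the data,*
$$
\alpha=B^f\bigl\{\mathbb G\circ T+(B^e\mathbb G_n)\circ T\bigr\}-B^b\mathbb G_n+O_\prec(n^{-1/3}).\tag{3}
$$

**Table 1** The exponents in (3). The last column is explained in Section 4.

| Process | Sample drawn from | $e$ | $f$ | $b$ | $a=e+f$ | Variance ratio |
|---|---|---|---|---|---|---|
| $\tilde\alpha_n$ | data | 0 | 0 | 0 | 0 | 1 |
| $\alpha_n^\beta$ | data | 0 | 1 | 1 | 1 | 0.085 |
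| $\alpha_n^{\#}$, $\tilde\alpha_n^{\#}$ | $\mathbb C_n^\beta$ | 1 | 0 | 0 | 1 | 1.414 |
| $\alpha_n^{\beta\#}$ | $\mathbb C_n^\beta$ | 1 | 1 | 1 | 2 | 0.233 |
| $\alpha_{n,n}$ | $\mathbb C_n^\beta$ | 1 | 0 | 1 | 1 | 0.085 |

By (i), the first term in (2) reproduces the sampling distribution. The term in braces is the leading bootstrap error. It arises because reranking the bootstrap sample shifts the argument of the estimation error already present in $\mathbb C_{n,r}$. This term makes Theorem 3.2 sharp, logarithm included, at every copula satisfying Condition 3.3.

**Theorem 3.5** *If $C\in\mathcal C(L)$, there are $K=K(d,L)$ and $\kappa=\kappa(C)>0$ such that*
$$
\mathrm E\,\delta(\alpha,\mathbb Y)\le K\theta_n\qquad\text{and}\qquad \mathrm P\{\delta(\alpha,\mathbb Y)\ge\kappa\theta_n\}\to1 .
$$

### 3.3 The optimal degree

A lower degree reduces the term in braces at no additional computational cost.

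**Theorem 3.6** *(i) For $r=\lceil n^{2/3}\rceil$ and every $\varepsilon>0$,*
$$
\sup_{C\in\mathcal C(L)}\mathrm E\bigl[\delta(\alpha_{n,r},\mathbb G_n)+\delta(B\alpha_{n,r},\mathbb G_n^\beta)\bigr]=O(n^{-1/3+\varepsilon}).
$$

*(ii) Let $L\ge1$. There is $\kappa>0$ such that, for all large $n$, every estimator $\hat{\mathcal L}_n$ of the law of $\mathbb G_n$ based on $n$ observations from $C$ satisfies*
$$
\sup_{C\in\mathcal C(L)}\mathrm E\sup_{h\in\mathrm{BL}_1}\Bigl|\int h\,\mathrm d\hat{\mathcal L}_n-\mathrm E\,h(\mathbb G_n)\Bigr|\ge\kappa n^{-1/3}.
$$

Thus, throughout $\mathcal C(L)$, this scheme is more accurate by a power of $n$ than every scheme in (1).

## 4 Comparison of the resampling schemes

The schemes in Table 1 share one rate, so we compare their constants. Fix $u\in(0,1)^d$, and put $s^2=\operatorname{Var}\mathbb G(u)$ and $\rho_j=\operatorname{Corr}\{\mathbb G(u),\xi_j(u_j)\}$. With the convention $\Phi(y/0)=1\{y\ge0\}$, define
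$$
k^{a,b}_{j,t}(y)=\Phi\Biggl(\frac{y+\rho_jt}{\sqrt{a+1-\rho_j^2}}\Biggr)-\Phi\Bigl(\frac y{\sqrt b}\Bigr).
$$

**Theorem 4.1** *Assume Condition 3.3, and take $(a,b)$ from Table 1. The finite-dimensional distributions of*
$$
t\mapsto n^{1/4}\bigl[\mathrm P^*\{\alpha(u)\le st\}-\mathrm P\{\mathbb Y(u)\le st\}\bigr]
$$
*converge to those of*
$$
\mathbb Z_{a,b}(t)=\frac{\varphi(t)}{s}\sum_{j=1}^d\bigl[\sigma(u_j)\dot C_j(u)\{1-\dot C_j(u)\}\bigr]^{1/2}\int_{\mathbb R} k^{a,b}_{j,t}\,\mathrm dW_j,
$$
*where $W_1,\dots,W_d$ are independent two-sided Brownian motions.*

For $-\infty\le t_1<t_2<\infty$, let $V_{a,b}=\operatorname{Var}\{\mathbb Z_{a,b}(t_2)-\mathbb Z_{a,b}(t_1)\}$, with $\mathbb Z_{a,b}(-\infty)=0$. This is the asymptotic variance of the bootstrap estimate of $\mathrm P\{st_1<\mathbb Y(u)\le st_2\}$.

**Corollary 4.2** *We have $V_{1,1}\le V_{0,0}$ and $V_{2,1}\le V_{1,0}$, strictly unless the right-hand side is zero. If $t_1=-t_2$, then $V_{a,b}$ does not depend on $b$, and it decreases strictly in $a$ provided some $\rho_j\ne0$.*

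So $\alpha_n^\beta$ and $\alpha_{n,n}$ dominate the ordinary bootstrap at every such copula, point and interval. The same is false for $\alpha_n^{\#}$. At the independence copula all $\rho_j$ vanish, and for a half-line $V_{a,b}$ is proportional to
$$
\int(k^{a,b}_{j,t})^2=\sqrt{2/\pi}\,\Bigl\{\sqrt{a+b+1}-\bigl(\sqrt{a+1}+\sqrt b\bigr)/\sqrt2\Bigr\}.
$$
The last column of Table 1 gives $V_{a,b}/V_{0,0}$ in this case. Here, centering $\mathbb C_n^{\#}$ at $\mathbb C_n^\beta$ instead of $\mathbb C_n$ divides the asymptotic variance by more than 16.

## 5 Concluding Remarks

Resampling from the empirical beta copula has the same order of accuracy as the ordinary bootstrap. With the right centering it has a smaller asymptotic variance at a point, and with degree $n^{2/3}$ it attains the optimal exponent.

We have not determined whether the factor $n^\varepsilon$ in Theorem 3.6 can be removed. Our results concern the estimation of sampling distributions. Coverage errors of confidence intervals, and smooth functionals such as Spearman's rho, would require a separate analysis.

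## Appendix: Mathematical Proofs

### Conventions

By rank invariance we take $F=C$. We write $Y_n\lesssim a_n$ if $\|Y_n\|_{L^p}\le K_pa_n$ for all $p\ge1$, and $Y_n\prec a_n$ if $Y_n\lesssim n^\varepsilon a_n$ for all $\varepsilon>0$. Unless stated otherwise, constants depend only on $p,\varepsilon,d$, and on $L$ when Condition 3.3 is assumed. Such bounds can be multiplied and survive conditional expectations. The relation $\prec$ also survives maxima over polynomially many variables. A bound holds *uniformly* if it holds for the supremum of the ratio of its two sides.

Let $\mathbb T=\{0,1/n,\dots,1\}^d$. Let $P$ be a distribution function on $(0,1]^d$ whose margins are within $1/n$ of the identity; $C$ and all $\mathbb C_{n,r}$ qualify. For a sample of size $n$ from $P$ with empirical distribution function $H$, put
$$
\gamma=\sqrt n(H-P),\qquad Q(u)=\bigl(H_j^-(u_j)\bigr)_j,\qquad D=\sqrt n(P-C),
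$$
where $H_j^-(0)=0$. The empirical copula of this sample is $H\circ Q$, and
$$
\sqrt n(H\circ Q-P)=\gamma\circ Q+\sqrt n(C\circ Q-C)+D\circ Q-D.\tag{4}
$$
Uniformly in $u,v$, we have
$$
|\gamma(u)-\gamma(v)|\lesssim\sqrt{|u-v|\log n}+\frac{\log n}{\sqrt n},\qquad
|\mathbb U(u)-\mathbb U(v)|\lesssim\sqrt{|u-v|\log(3/|u-v|)}.\tag{5}
$$
The first bound follows from Bernstein's inequality, a union bound over $\mathbb T^2$, and monotonicity between grid points. The second is the Gaussian chaining bound [20], since $\mathrm E\{\mathbb U(u)-\mathbb U(v)\}^2\le d|u-v|$. By (5), the largest jump of $H_j$ is $\lesssim n^{-1}\log n$. Therefore the margins $\gamma_j$ satisfy
$$
\sqrt n\{t-Q_j(t)\}=\gamma_j(Q_j(t))+O_\prec(n^{-1/2}).\tag{6}
$$

Ties make $\mathbb C_n^*$ and $\tilde{\mathbb C}_n^*$ differ by at most $d$ times that largest jump [11, proof of Proposition 2.3]. Hence, up to $O_\prec(n^{-1/2})$,
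$$
\tilde\alpha_n=\alpha_{n,\infty},\quad \alpha_n^\beta=B\alpha_{n,\infty},\quad
\tilde\alpha_n^{\#}=\alpha_n^{\#}=\alpha_{n,n}+\mathbb G_n^\beta-\mathbb G_n,\quad \alpha_n^{\beta\#}=B\alpha_n^{\#}.\tag{7}
$$

### Gaussian couplings

**Lemma A.1** *Let $A$ be the average of $n$ i.i.d. positive semidefinite $N\times N$ matrices of operator norm at most one, and let $M=\mathrm EA$. For $p\ge1+\log N$,*
$$
\bigl(\mathrm E\|A^{1/2}-M^{1/2}\|^p\bigr)^{1/p}\le K\sqrt{p/n}\,\log n,
$$
*with $K$ universal.*

*Proof.* We may assume that $\eta=\sqrt{p/n}\le1$. The matrix Bernstein inequality [19, Theorem 1.4] states that independent centered symmetric matrices with $\|Y_i\|\le R$ and $\|\sum\mathrm EY_i^2\|\le v$ satisfy
$$
\mathrm P\Bigl(\Bigl\|\sum Y_i\Bigr\|\ge x\Bigr)\le2N\exp\{-x^2/(2v+2Rx/3)\}.
$$
Thus $\|\sum Y_i\|$ has $L^p$ norm at most $K(\sqrt{vp}+Rp)$. For $t>0$, this applies to
$$
E_t=(M+t^2)^{-1/2}(A-M)(M+t^2)^{-1/2},
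$$
with $R=1/(nt^2)$ and $v=1/\{nt^2(1+t^2)\}$. Now
$$
A^{1/2}-M^{1/2}=\frac2\pi\int_0^\infty t^2\{(M+t^2)^{-1}-(A+t^2)^{-1}\}\,\mathrm dt.
$$
The integrand has norm at most one, and at most $2\|E_t\|$ if $\|E_t\|\le1/2$. By Minkowski's inequality, the required norm is at most
$$
K\int_0^\infty\min\Bigl\{1,\frac{\eta}{t\sqrt{1+t^2}}+\frac{\eta^2}{t^2}\Bigr\}\mathrm dt\le K\eta\{1+\log(1/\eta)\}.\qquad\square
$$

Let $J=\lceil\log_2n\rceil$ and $\ell=(J+1)^d$. Consider the products of intervals $(k2^i/n,(k+1)2^i/n]$, $0\le i\le J$, that meet $(0,1]^d$. There are $N\le(4n)^d$ such boxes. Each point lies in $\ell$ of them, and each $(0,u]$ with $u\in\mathbb T$ is a disjoint union of at most $\ell$ of them. After normalizing the vector of box indicators, we obtain vectors in $\mathbb R^N$ with
$$
1\{x\le u\}=\langle\chi(u),\psi(x)\rangle,\qquad\|\psi(x)\|_2=1,\quad\|\chi(u)\|_2\le\ell,
$$
for $x\in(0,1]^d$ and $u\in\mathbb T$. Put $\Sigma(P)=\int\psi\psi^\top\mathrm dP$. Let $\mathbb U^P$ be the centered Gaussian vector on $\mathbb T$ with covariance $P(u\wedge v)-P(u)P(v)$.

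**Lemma A.2** *Let $P,P'$ be arbitrary distributions on $(0,1]^d$.*

*(a) There is a coupling with $\max_{\mathbb T}|\gamma-\mathbb U^P|\prec n^{-1/2}$.*

*(b) There is a coupling with $\max_{\mathbb T}|\mathbb U^P-\mathbb U^{P'}|\lesssim\eta\sqrt{\log n}$, where $\eta$ is any one of the following:*

1. $\max_{u\in\mathbb T}\mathrm P(1\{V\le u\}\ne1\{V'\le u\})^{1/2}$, *for any pair with $V\sim P$ and $V'\sim P'$;*
2. *the Hellinger distance $d_H(P,P')$, that is, the $L^2$ distance between the square roots of the densities;*
3. $\ell\,\|\Sigma(P)^{1/2}-\Sigma(P')^{1/2}\|$.

*Proof.* (a) The vector $\psi(V_i)$ of the $i$th observation is determined by the grid cell of $V_i$, which we encode by $dJ$ bits. Reveal the bits one at a time. The $k$th increment of the Doob martingale of $\psi(V_i)$ is $(\beta_{ik}-\pi_{ik})y_{ik}$. Here $\beta_{ik}$ is the bit and $\pi_{ik}$ is its conditional mean. The vector $y_{ik}$ is a function of the earlier bits and has norm at most 2.

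Generate the bits from independent Brownian motions by setting $\beta_{ik}-\pi_{ik}=W_{ik}(\tau_{ik})$, where $\tau_{ik}$ is the exit time from $(-\pi_{ik},1-\pi_{ik})$. Then $\mathrm P(\tau_{ik}>t)\le2\exp(-t)$.

At stage $k$, use a filtration containing all earlier stages at time zero. The martingale $n^{-1/2}\sum_iy_{ik}W_{ik}(t\wedge\tau_{ik})$ has quadratic variation $\int_0^tA_k$, where
$$
A_k(t)=\frac1n\sum_i1\{t<\tau_{ik}\}\,y_{ik}y_{ik}^\top .
$$
On an extension of the space it therefore equals $\int_0^tA_k^{1/2}\mathrm d\bar W_k$, for a standard Brownian motion $\bar W_k$ in $\mathbb R^N$ independent of the earlier stages. Consequently,
$$
Y=\sum_k\int_0^\infty(\mathrm EA_k)^{1/2}\,\mathrm d\bar W_k
$$
is centered Gaussian with the covariance of $\psi(V_1)$. Put $\mathbb U^P(u)=\langle\chi(u),Y\rangle$. For $p\ge2$, the Burkholder–Davis–Gundy and Minkowski inequalities give
$$
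\|\gamma(u)-\mathbb U^P(u)\|_{L^p}\le K_p\,\ell\sum_k\Bigl[\int_0^\infty\bigl(\mathrm E\|A_k^{1/2}-(\mathrm EA_k)^{1/2}\|^p\bigr)^{2/p}\mathrm dt\Bigr]^{1/2}.
$$
For $t\le3p\log n$, apply Lemma A.1 with exponent $\max(p,1+\log N)$. For larger $t$, the integrand is at most $K\{n\exp(-t)\}^{2/p}$, because $A_k(t)=0$ unless some $\tau_{ik}>t$. So the bound is $n^{-1/2}$ times a power of $\log n$. It remains to take the maximum over $\mathbb T$.

(b) In each case there are jointly Gaussian centered vectors $W,W'$ with covariances $P(u\wedge v)$ and $P'(u\wedge v)$ such that $\|W(u)-W'(u)\|_{L^2}\le\eta$. In case 1, use a white noise whose intensity is the law of $(V,V')$. In case 2, integrate both square-root densities against one white noise. In case 3, apply both matrix square roots to one standard normal vector and pair the results with $\chi(u)$.

Comparing standard deviations gives $|P(u)-P'(u)|\le2\eta$. Hence $W-P\cdot W(\mathbf 1)$ and $W'-P'\cdot W'(\mathbf 1)$ differ by at most $4\eta$ in $L^2$ at every point. The Gaussian maximal inequality completes the proof. $\square$

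By (5), part (a) with $P=C$ yields a version of $\mathbb U$ with $\|\gamma-\mathbb U\|_\infty\prec n^{-1/2}$.

### Consequences of the density condition

Let $\varrho(s,t)=|\int_s^t\mathrm dx/\sigma(x)|$ and $\varrho(u,v)=\max_j\varrho(u_j,v_j)$. Concavity of $\sigma^2$, the bound $1/\sigma(x)\le x^{-1/2}+(1-x)^{-1/2}$, and $|\sigma\sigma'|\le1/2$ give, with $\varrho=\varrho(s,t)$,
$$
\varrho\le K\min\Bigl\{\sqrt{|s-t|},\frac{|s-t|}{\sigma(t)}\Bigr\},\quad
|\sigma(s)-\sigma(t)|\le\frac\varrho2,\quad |s-t|\le\sigma(t)\varrho+\varrho^2.\tag{8}
$$
Also, $\partial_jB_rz(u)=\mathrm E[z(S/r)(S_j-ru_j)]/\sigma^2(u_j)$, so that
$$
\sigma(u_j)\,|\partial_jB_rz(u)|\le\sqrt r\,\{\mathrm E\,z(S/r)^2\}^{1/2}.\tag{9}
$$
Let $\mathcal K_r$ be the Markov kernel that replaces each $x_j$ by an independent $\operatorname{Beta}(\lceil rx_j\rceil,r+1-\lceil rx_j\rceil)$ variable. It maps a distribution function $P$ to $B_rP$. Let $\mathcal K_\infty$ be the identity.

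**Lemma A.3** *Condition 3.3 implies Condition 2.1 and the following statements.*

*(a) $\sigma(u_j)|\dot C_j(v)-\dot C_j(u)|\le K\varrho(u,v)$, and*
$$
\Bigl|C(v)-C(u)-\sum_j\dot C_j(u)(v_j-u_j)\Bigr|\le K\varrho(u,v)^2.
$$

*(b) The function $B_rC-C$ is bounded by $K/r$ and is $Kr^{-1/2}$-Lipschitz for $\varrho$.*

*(c) If $q_1,\dots,q_d$ are increasing piecewise linear bijections of $[0,1]$ with $|q_j'-1|\le\eta\le1/2$, then $d_H(C\circ q^{-1},C)\le K\eta$. Moreover, $d_H(B_rC,C)^2\le Kr^{-1}\log r$ for $r\ge2$.*

*Proof.* Fix $j$, and let $c_t$ be the section of $c$ at $u_j=t$. Minkowski's inequality gives
$$
\|\sqrt{c_s}-\sqrt{c_t}\|_2\le\tfrac12\sqrt L\,\Bigl|\int_s^t\sigma^{-2}\Bigr|.
$$
Thus $t\mapsto c_t$ is continuous in $L^1$, every $c_t$ is a probability density, and $\dot C_j(u)=\int_{[0,u_{-j}]}c_{u_j}$. Condition 2.1 follows. If $\varrho(s,t)\le\sigma(t)$, then $\sigma\ge\sigma(t)/2$ between $s$ and $t$. Hence, in all cases,
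$$
\|\sqrt{c_s}-\sqrt{c_t}\|_2\le K\min\{1,\varrho(s,t)/\sigma(t)\}\le K|s-t|/\sigma^2(t).\tag{10}
$$

(a) Change the coordinates $k\ne j$ using the bound on $c_{jk}$, and then coordinate $j$ using (10). If $v_j\in\{0,1\}$, the claim is immediate from (8). For the second bound, use
$$
C(v)-C(u)=\sum_j(v_j-u_j)\int_0^1\dot C_j\bigl(u+x(v-u)\bigr)\mathrm dx,\tag{11}
$$
together with the first bound, the last inequality in (8), and $0\le\dot C_j\le1$.

(b) We have $\mathrm E\varrho(u,S/r)^4\le K/r^2$. This follows from (8), using the fourth binomial moment if $\sigma^2(u_j)\ge1/r$ and the second otherwise. Since $B_r$ preserves affine functions, (a) gives $|B_rC-C|\le K/r$. Applying (9) to the Taylor remainder at $u$ gives $\sigma(u_j)|\partial_j(B_rC-C)(u)|\le Kr^{-1/2}$.

(c) Markov kernels contract $d_H$ and bijections preserve it, so it suffices to change one coordinate. In that case $C\circ q$ has density $q_j'(t)c_{q_j(t)}$, and $|q_j(t)-t|\le2\eta\sigma^2(t)$. By (10), $d_H(C\circ q^{-1},C)=d_H(C,C\circ q)\le K\eta$.

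For the second claim, let $k(s,t)$ be the transition density of the one-dimensional beta kernel. It integrates to one in $s$ as well. Under $k(s,t)\,\mathrm ds$, the variable $\lceil rs\rceil-1$ is $\operatorname{Bin}(r-1,t)$. By convexity and (10), the squared Hellinger distance is at most
$$
\iint k(s,t)\|\sqrt{c_s}-\sqrt{c_t}\|_2^2\,\mathrm ds\,\mathrm dt
\le K\int_0^1\min\Bigl\{1,\frac1{r\sigma^2(t)}+\frac1{r^2\sigma^4(t)}\Bigr\}\mathrm dt\le\frac{K\log r}r.\qquad\square
$$

### Coupling the bootstrap sample

**Lemma A.4** *Let $P=\mathbb C_{n,r}$. There is a version of $\mathbb U$, independent of the data, such that:*

*(a) $\|\gamma-\mathbb U\|_\infty\lesssim\theta_n$, if $r\in\{n,\infty\}$ and $C$ is arbitrary;*

*(b) $\|\gamma-\mathbb U\|_\infty\prec n^{-1/3}$, if $C\in\mathcal C(L)$ and either $n^{2/3}\le r\le n$ or $r=\infty$.*

*Proof.* Given the data, couple $\gamma$ with $\mathbb U^P$ by Lemma A.2(a). We then pass from $P$ to $C$ in several steps by Lemma A.2(b). These couplings are finite-dimensional and depend measurably on the data, so they can be glued. The last vector has the law of $\mathbb U|_{\mathbb T}$ given the data, and is thus independent of them. Extending it to the cube costs $O_\prec(n^{-1/2})$ by (5).

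Below, $I$ is uniform on $\{1,\dots,n\}$, and $S\sim\operatorname{Bin}(r,t)$ is independent of it. For $r=\infty$, read $S/r=t$.

(a) Couple the output $V$ of Algorithm 3.1 with $X_I\sim\mathbb F_n$. Given $I$, the indicator $1\{V_j\le t\}$ is distributed as $1\{R_{Ij}/n\le S/r\}$, whereas $1\{X_{Ij}\le t\}=1\{R_{Ij}/n\le\mathbb F_{nj}(t)\}$. They disagree with probability at most $\mathrm E^*|S/r-\mathbb F_{nj}(t)|+1/n$. This is $\lesssim n^{-1/2}$ uniformly, by the Dvoretzky–Kiefer–Wolfowitz inequality.

Case 1 of Lemma A.2(b) thus leads from $P$ to $\mathbb F_n$ with error $\lesssim\theta_n$. Case 3 and Lemma A.1 lead from $\mathbb F_n$ to $C$ with error $\prec n^{-1/2}$.

(b) Let $m=\lceil n^{1/3}\rceil$, and let $q_j$ interpolate $\mathbb F_{nj}$ linearly at the points $k/m$. By (5),
$$
\eta:=\max_j\|q_j-\mathbb F_{nj}\|_\infty\prec n^{-2/3},\qquad\max_j\|q_j'-1\|_\infty\prec n^{-1/3}.
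$$
If some slope lies outside $[1/2,3/2]$, replace $q$ by the identity. The probability of this event decays faster than any power of $n$, so both bounds persist. Now $q$ belongs to a deterministic family $\mathcal Q$ of at most $(n+1)^{dm}$ bijections. We use the chain
$$
P\ \longrightarrow\ P_1^q=B_r(\mathbb F_n\circ q^{-1})\ \longrightarrow\ P_2^q=B_r(C\circ q^{-1})\ \longrightarrow\ C.
$$

*Step 1.* Apply $\mathcal K_r$ to $(R_{Ij}/n)_j$ and to $q(X_I)$, using the quantile coupling in each coordinate. The two indicators of $(0,t]$ in coordinate $j$ disagree with probability at most
$$
\mathrm P^*(|S/r-R_{Ij}/n|\le\eta)\le2\eta+1/n.
$$
Case 1 gives an error $\prec n^{-1/3}$.

*Step 2.* For fixed $q\in\mathcal Q$, the matrix $\Sigma(P_1^q)$ is an i.i.d. average as in Lemma A.1, with mean $\Sigma(P_2^q)$. Apply that lemma with $p\ge1+\log(N|\mathcal Q|)$, so that $|\mathcal Q|^{1/p}\le3$. We get
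$$
\max_{q\in\mathcal Q}\|\Sigma(P_1^q)^{1/2}-\Sigma(P_2^q)^{1/2}\|\prec\sqrt{m/n}.
$$
Case 3 gives an error $\prec n^{-1/3}$.

*Step 3.* By Lemma A.3(c),
$$
d_H(P_2^q,C)\le d_H(C\circ q^{-1},C)+d_H(B_rC,C)\prec n^{-1/3},
$$
and case 2 applies. $\square$

### Proof of Theorem 3.2

Put $\omega_n=\omega(n^{-1/2})$ and $\operatorname{osc}z=\sup\{|z(u)-z(v)|:|u-v|\le n^{-1/2}\}$. For any bounded $z$,
$$
|z(u)-z(v)|\le(1+\sqrt n|u-v|)\operatorname{osc}z,\qquad\|Bz-z\|_\infty\le(1+d)\operatorname{osc}z.\tag{12}
$$
Since $g_j(1,\dots,t,\dots,1)=w(t)$, the modulus of $w$ is at most $\omega$. It follows that $\theta_n\le K\omega_n$ and
$$
w(u_j)|\dot C_j(u)-\dot C_j(v)|\le2(1+\sqrt n|u-v|)\,\omega_n.\tag{13}
$$
By (5), $|\xi_j|\lesssim w$ uniformly and $\operatorname{osc}\mathbb U\lesssim\theta_n$. Hence $\operatorname{osc}\mathbb G\lesssim\omega_n$.

*Step 1.* Suppose $\|\gamma-\mathbb U\|_\infty\lesssim\theta_n$. By (6), $\sqrt n\|Q-\mathrm{id}\|_\infty\lesssim1$. Then (6) and (12) yield
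$$
\|\gamma\circ Q-\mathbb U\|_\infty+\|\sqrt n(Q-\mathrm{id})+\xi\|_\infty\lesssim\theta_n .
$$
Take $v=Q(u)$ in (11), replace $\sqrt n(v_j-u_j)$ by $-\xi_j(u_j)$, and apply (13). This gives
$$
\|\gamma\circ Q+\sqrt n(C\circ Q-C)-\mathbb G\|_\infty\lesssim\omega_n.\tag{14}
$$

*Step 2.* Take $P=C$. By (4) and (14), $\mathbb G_n$ is within $\lesssim\omega_n$ of a version of $\mathbb G$. Thus $\operatorname{osc}\mathbb G_n\lesssim\omega_n$. Next, $y=S/n-u$ has mean zero, so (11) and (13) give
$$
|BC(u)-C(u)|\le2\omega_n\sum_{j:\,0<u_j<1}\frac{\mathrm E[|y_j|(1+\sqrt n|y|)]}{w(u_j)}\le\frac{K\omega_n}{\sqrt n},
$$
by the Cauchy–Schwarz inequality and $\sigma\le w$. Together with (12), this shows that $\|\mathbb G_n^\beta-\mathbb G_n\|_\infty\lesssim\omega_n$. In particular, it suffices to treat $\mathbb Y=\mathbb G$.

*Step 3.* Take $P=\mathbb C_{n,r}$ with $r\in\{n,\infty\}$. By Step 2, $\operatorname{osc}D\lesssim\omega_n$, and hence $\|D\circ Q-D\|_\infty\lesssim\omega_n$. Lemma A.4(a), (4) and (14) give $\|\alpha_{n,r}-\mathbb G\|_\infty\lesssim\omega_n$, with $\mathbb G$ independent of the data. By (7) and (12), the same holds for every $\alpha$. Finally, $\delta(\alpha,\mathbb G)\le\mathrm E^*\|\alpha-\mathbb G\|_\infty$. $\square$

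### Proof of Theorem 3.4

Call a random function $z$ *tame* if $|z(u)-z(v)|\prec|u-v|^{1/2}+n^{-3/8}$ uniformly. If $z$ is tame, so is $B_rz$, by the monotone coupling of binomials and Jensen's inequality.

By (5), $|\gamma_j|+|\xi_j|\prec\sigma+n^{-1/2}$ uniformly. With (5), (8) and Lemma A.3(a), this shows that $\mathbb G$ is tame. So is $\mathbb G\circ T$, because $|T(u)-T(v)|\prec|u-v|+1/n$ uniformly.

Suppose that $\|\gamma-\mathbb U\|_\infty\prec n^{-1/3}$. The same bound on the margins, together with (5), (6) and (8), gives
$$
\sup_u\{\varrho(u,Q(u))+\varrho(u,T(u))\}\prec n^{-1/2},\qquad\|Q-T\|_\infty\prec n^{-3/4}.\tag{15}
$$
Expand $C(u)$ around $Q(u)$ by Lemma A.3(a), and use (6). We obtain
$$
\gamma\circ Q+\sqrt n(C\circ Q-C)=\Bigl(\gamma-\sum_j\dot C_j\gamma_j\Bigr)\circ Q+O_\prec(n^{-1/2}).
$$
By tameness and (15), it follows that
$$
\|\gamma\circ Q+\sqrt n(C\circ Q-C)-\mathbb G\circ T\|_\infty\le(d+1)\|\gamma-\mathbb U\|_\infty+O_\prec(n^{-3/8}).\tag{16}
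$$
For $P=C$, this proves (i). In particular, $\mathbb G_n$ is tame.

For $P=\mathbb C_{n,r}$, use Lemma A.4(b) in (16). It remains to treat $D\circ Q-D$ in (4), where
$$
D=B_r\mathbb G_n+\sqrt n(B_rC-C)+O(n^{-1/2}).
$$
By Lemma A.3(b) and (15), the second summand contributes $O_\prec(r^{-1/2})$, which is $O_\prec(n^{-1/3})$. In the first summand, tameness allows us to replace $Q$ by $T$ at a cost $O_\prec(n^{-3/8})$. This proves (ii).

Lemma A.3(b) also gives $\mathbb G_n^\beta=B\mathbb G_n+O(n^{-1/2})$. Now (iii) follows from (ii) and (7). $\square$

### Expansions at a point

Fix a compact set $\mathcal I\subset(0,1)^d$. Since $c>0$ and $d\ge2$, the functions $1$, $1\{x\le u\}$ and $1\{x_j\le u_j\}$, $j\le d$, are linearly independent in $L^2(C)$. Hence $(\mathbb G(u),\xi(u))$ has a nonsingular covariance matrix. From here on, constants may also depend on $\mathcal I$ and on a lower bound for its smallest eigenvalue over $u\in\mathcal I$. We extend functions to $\mathbb R^d$ by projection onto the cube.

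Let $Z$ have independent $N(0,\sigma^2(u_j))$ components and be independent of everything else. Let $p_u$ be the density of $\mathbb G(u)$, and put
$$
\Delta_u(y)=\mathrm E_Z\Bigl[\mathbb G_n\Bigl(u+\frac{\sqrt aZ-y}{\sqrt n}\Bigr)-\mathbb G_n\Bigl(u+\frac{\sqrt bZ}{\sqrt n}\Bigr)\Bigr].
$$

**Lemma A.5** *Under Condition 3.3, uniformly in $u\in\mathcal I$ and $x\in\mathbb R$,*
$$
\mathrm P\{\mathbb Y(u)\le x\}-\mathrm P\{\mathbb G(u)\le x\}=O_\prec(n^{-3/8}),\tag{17}
$$
*and, with $\mathbb U$ independent of the data,*
$$
\mathrm P^*\{\alpha(u)\le x\}-\mathrm P\{\mathbb Y(u)\le x\}=-p_u(x)\,\mathrm E^*[\Delta_u(\xi(u))\mid\mathbb G(u)=x]+O_\prec(n^{-1/3}).\tag{18}
$$

*Proof. Step 1.* Put $\Gamma_u(y)=\mathrm E_Z\,\mathbb G\bigl(u+(\sqrt fZ-y)/\sqrt n\bigr)$. We claim that
$$
\alpha(u)=\Gamma_u(\xi(u))+\Delta_u(\xi(u))+O_\prec(n^{-1/3}).\tag{19}
$$
Every term in (3) is an average of a tame function over points $v$ at root mean square distance $\prec n^{-1/2}$ from $u$. By Jensen's inequality, moving these points by a mean distance $\prec n^{-3/4}$ costs $O_\prec(n^{-3/8})$. The following changes are all of this size:

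- Replace $T(v)$ by $v-\xi(u)/\sqrt n$. Here we use (5) and the fact that projection onto the cube moves a point $v'$ by at most $K|v'-u|^2$.
- Replace each $\operatorname{Bin}(n,v_j)/n$ variable by a normal variable with the same mean and variance. By the $L^1$ Berry–Esseen theorem, these can be coupled at mean distance at most $K/n$.
- Replace $\sigma(v_j)$ by $\sigma(u_j)$, using $|\sigma(v_j)-\sigma(u_j)|\le|v-u|^{1/2}$.

This proves (19).

*Step 2.* By Lemma A.3(a), the joint covariance function of $\mathbb G$ and $\xi$ is Lipschitz at $(u,u)$. For fixed $y$, the covariance matrices of the Gaussian vectors $(\Gamma_u(y),\xi(u))$ and $(\mathbb G(u),\xi(u))$ thus differ by at most $K(1+|y|)/\sqrt n$. Given $\xi(u)=y$, the conditional means and variances of their first components differ by at most $K(1+|y|^2)/\sqrt n$. The conditional variance of $\mathbb G(u)$ is bounded below. Integrating over $y$, we find that the laws of $(\Gamma_u(\xi(u)),\xi(u))$ and $(\mathbb G(u),\xi(u))$ are within $K/\sqrt n$ in total variation.

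*Step 3.* The conditional density of $\mathbb G(u)$ given $\xi(u)$ is bounded and has a bounded derivative. By Markov's inequality, the remainder in (19) exceeds $n^{-1/3+\varepsilon}$ with conditional probability $\prec1/n$. With Step 2, this gives
$$
\mathrm P^*\{\alpha(u)\le x\}=\mathrm P^*\{\mathbb G(u)\le x-\Delta_u(\xi(u))\}+O_\prec(n^{-1/3}).
$$
Condition on $\xi(u)$ and expand to first order in $\Delta_u$. The remainder is at most $K\mathrm E^*\Delta_u(\xi(u))^2\prec n^{-1/2}$, by tameness. This is (18) for $\mathbb Y=\mathbb G$.

Starting from Theorem 3.4(i), the same argument with $\Delta_u=0$ and $f\in\{0,1\}$ proves (17). Hence (18) holds for the other targets too. $\square$

Let $\mathbb G^0$ and $\xi^0$ be the versions in Theorem 3.4(i). Consider signed measures $\lambda$ on $\mathbb R^d$ with total mass zero and $\int(1+|y|^2)\,\mathrm d|\lambda|$ bounded by a fixed constant. Put
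$$
\mathcal J(v,\lambda)=\int\mathbb G^0(v+y/\sqrt n)\,\lambda(\mathrm dy).
$$
As in Step 1 above, uniformly in such $\lambda$ and in $u\in\mathcal I$,
$$
\int\mathbb G_n(u+y/\sqrt n)\,\lambda(\mathrm dy)=\mathcal J\bigl(u-\xi^0(u)/\sqrt n,\lambda\bigr)+O_\prec(n^{-3/8}).\tag{20}
$$

**Lemma A.6** *Under Condition 3.3, uniformly in $v,v'\in\mathcal I$ and in such $\lambda,\lambda'$,*
$$
\operatorname{Var}\mathcal J(v,\lambda)=\frac1{\sqrt n}\sum_j\dot C_j(v)\{1-\dot C_j(v)\}\int_{\mathbb R}\lambda\{y:y_j\le t\}^2\,\mathrm dt+O(1/n),
$$
$$
|\operatorname{Cov}\{\mathcal J(v,\lambda),\mathcal J(v',\lambda')\}|\le\frac K{n\min_j|v_j-v_j'|}.
$$

*Proof.* Let $u,u'$ be within $h$ of $v$. By Lemma A.3(a), $\mathbb G(u)-\mathbb G(u')$ is the $C$-Brownian bridge evaluated at a function uniformly within $Kh$ of
$$
\phi(x)=1\{x\le u\}-1\{x\le u'\}-\sum_j\dot C_j(v)\bigl(1\{x_j\le u_j\}-1\{x_j\le u_j'\}\bigr).
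$$
The bounded function $\phi$ vanishes outside the slabs $\{|x_j-v_j|\le h\}$. Slabs in different directions intersect in mass $O(h^2)$, by the bound on $c_{jk}$. Off these intersections, $\phi$ vanishes unless some $x_j$ lies between $u_j$ and $u_j'$, and it then equals $\pm[1\{x_{-j}\le v_{-j}\}-\dot C_j(v)]$. Therefore
$$
\mathrm E\{\mathbb G(u)-\mathbb G(u')\}^2=\sum_j\dot C_j(v)\{1-\dot C_j(v)\}|u_j-u_j'|+O(h^2).
$$
For $h$ bounded away from zero this is trivial, so it holds for all $h$. Take $u=v+y/\sqrt n$ and $u'=v+y'/\sqrt n$, and integrate against $-\frac12\lambda\otimes\lambda$. The first claim follows from the identity
$$
-\tfrac12\iint|y_j-y_j'|\,\lambda(\mathrm dy)\lambda(\mathrm dy')=\int\lambda\{y_j\le t\}^2\,\mathrm dt.
$$

Now take increments within $h$ of $v$ and of $v'$, and put $\eta=\min_j|v_j-v_j'|$. If $2h<\eta$, their parallel slabs are disjoint, so their covariance is $O(h^2)$. Otherwise it is $O(h)=O(h^2/\eta)$. Integration gives the second claim. $\square$

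### Proof of Theorem 3.5

*Upper bound.* For $|u-v|\le h\le1/4$, Lemma A.3(a) and (8) give
$$
w(u_j)|\dot C_j(u)-\dot C_j(v)|\le K\min\{\sigma(u_j),\sqrt h\}\sqrt{\log(1/\sigma^2(u_j))}\le K\sqrt{h\log(1/h)}.
$$
The modulus of $w$ obeys the same bound. Thus $\omega(n^{-1/2})\le K\theta_n$, and Theorem 3.2 applies.

*Lower bound.* Let $\mathcal I=[1/4,3/4]^d$. The maps $z\mapsto\Phi(z(u))$ belong to $\mathrm{BL}_1$. Integrating (18) against $\varphi(x)\,\mathrm dx$ gives
$$
\mathrm E^*\Phi(\alpha(u))-\mathrm E\,\Phi(\mathbb Y(u))=\mathrm E^*[\varphi(\mathbb G(u))\Delta_u(\xi(u))]+O_\prec(n^{-1/3}).
$$
The number $m_u=\mathrm E\varphi(\mathbb G(u))$ is bounded away from zero. Let $\mu_u$ be the law of $\sqrt aZ-\xi(u)$ after reweighting by $\varphi(\mathbb G(u))/m_u$. Let $\nu_u$ be the law of $\sqrt bZ$, and put $\lambda_u=\mu_u-\nu_u$. Both laws are centered normal, with covariance matrices Lipschitz in $u$. Since $a\ge b$, every marginal variance of $\mu_u$ strictly exceeds that of $\nu_u$. By (20),
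$$
\delta(\alpha,\mathbb Y)\ge\sup_{u\in\mathcal I}m_u\bigl|\mathcal J\bigl(u-\xi^0(u)/\sqrt n,\lambda_u\bigr)\bigr|-O_\prec(n^{-1/3}).
$$

Take $\lceil n^{1/4}\rceil$ equally spaced points $v_i$ on the diagonal of $[1/3,2/3]^d$, and set $u_i=v_i+\xi^0(v_i)/\sqrt n$. With probability tending to one, all $u_i$ lie in $\mathcal I$. On that event, (5) gives
$$
|u_i-\xi^0(u_i)/\sqrt n-v_i|\prec n^{-3/4}.
$$
Moreover, $\mu_{u_i}$ and $\nu_{u_i}$ can be coupled with $\mu_{v_i}$ and $\nu_{v_i}$ at mean distance $\prec n^{-1/4}$. Tameness of $\mathbb G^0$ now yields
$$
\delta(\alpha,\mathbb Y)\ge\Bigl(\inf_{u\in\mathcal I} m_u\Bigr)\max_i|Y_i|-O_\prec(n^{-1/3}),\qquad Y_i=\mathcal J(v_i,\lambda_{v_i}).
$$
The $Y_i$ are jointly Gaussian and centered. By Lemma A.6, their variances lie between two positive multiples of $n^{-1/2}$, and their covariances are $O(n^{-3/4})$. Sudakov's minoration bounds $\mathrm E\max_iY_i$ below by a positive multiple of $\theta_n$. By Gaussian concentration, $\max_iY_i-\mathrm E\max_iY_i=O_p(n^{-1/4})=o_p(\theta_n)$. $\square$

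### Proof of Theorem 3.6

(i) Apply (9) to $z=\mathbb G_n-\mathbb G_n(u)$. Tameness gives, uniformly in $u$,
$$
\sigma(u_j)|\partial_jB_r\mathbb G_n(u)|\prec\sqrt r\,(r^{-1/4}+n^{-3/8})\prec r^{1/4}.
$$
By (15), the term in braces in (2) is $O_\prec(r^{1/4}n^{-1/2})=O_\prec(n^{-1/3})$. Parts (i) and (ii) of Theorem 3.4 then give $\delta(\alpha_{n,r},\mathbb G_n)\prec n^{-1/3}$, uniformly over $\mathcal C(L)$. The second bound follows because $B$ is a contraction and $\mathbb G_n^\beta=B\mathbb G_n+O(n^{-1/2})$.

(ii) It suffices to treat $d=2$. In higher dimensions, append independent coordinates and set the corresponding arguments equal to one.

Choose a smooth $\zeta$ supported in $(-1/2,1/2)$ with $\zeta(0)=0$, $\zeta'(0)>0$ and $|\zeta'|,|\zeta''|\le1/4$. With $h=n^{-1/3}$, put
$$
C_0(x,y)=xy+\tfrac12xy(1-x)(1-y),\qquad C_1(x,y)=C_0(x,y)+h^2\zeta\Bigl(\frac{x-1/2}h\Bigr)y(1-y).
$$
Both are copulas whose densities lie in $[1/4,7/4]$ and have partial derivatives bounded by $3/2$. So both belong to $\mathcal C(1)$. The Kullback–Leibler divergence of $C_1$ from $C_0$ is at most $\int(c_1-c_0)^2/c_0\le h^3/8$. By Pinsker's inequality, the laws of the two samples are within $1/4$ in total variation.

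At $u=(1/2,1/4)$, the two copulas have the same value and the same derivative $\dot C_2$. Their derivatives $\dot C_1$ differ by $\eta=3h\zeta'(0)/16$. Under $C_0$,
$$
\operatorname{Cov}\{\mathbb G(u),\xi_1(u_1)\}=C(u)(1-u_1)-\dot C_1(u)\sigma^2(u_1)-\dot C_2(u)\{C(u)-u_1u_2\}=-\frac3{2048}.
$$
Hence the two values of $s^2=\operatorname{Var}\mathbb G(u)$ differ by $3\eta/1024+\eta^2/4$.

The map $z\mapsto\exp\{-z(u)^2/2\}$ belongs to $\mathrm{BL}_1$. By (17) and integration by parts,
$$
\mathrm E\exp\{-\mathbb G_n(u)^2/2\}=(1+s^2)^{-1/2}+O(n^{-3/8+\varepsilon}).
$$
This holds with a common constant for both copulas, because the covariance matrix of $(\mathbb G(u),\xi(u))$ under $C_1$ converges to that under $C_0$. The two expectations thus differ by at least a positive multiple of $n^{-1/3}$ for large $n$. Le Cam's two-point inequality completes the proof. $\square$

### Proof of Theorem 4.1

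Let $\lambda_t$ be the conditional law of $\sqrt aZ-\xi(u)$ given $\mathbb G(u)=st$, minus the law of $\sqrt bZ$. Given $\mathbb G(u)=st$, the variable $\xi_j(u_j)/\sigma(u_j)$ is $N(\rho_jt,1-\rho_j^2)$. Therefore
$$
\lambda_t\{y:y_j\le\sigma(u_j)x\}=k^{a,b}_{j,t}(x).
$$
By (18) and (20), a finite linear combination of the variables in the theorem equals
$$
n^{1/4}\mathcal J\bigl(u-\xi^0(u)/\sqrt n,\lambda\bigr)+o_p(1),
$$
where $\lambda$ is the same combination of the measures $-\varphi(t)\lambda_t/s$.

For fixed $y$, the variable $n^{1/4}\mathcal J(u-y/\sqrt n,\lambda)$ is jointly Gaussian with $\xi^0(u)$. Their covariance is $O(n^{-1/4})$, since $\lambda$ has mass zero and the covariance function is Lipschitz. So the conditional law of this variable given $\xi^0(u)=y$ is normal, with mean tending to zero. By Lemma A.6, its variance tends to
$$
\sum_j\dot C_j(u)\{1-\dot C_j(u)\}\int\lambda\{y':y'_j\le x\}^2\,\mathrm dx.
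$$
This limit is free of $y$ and is the variance of the corresponding combination of the $\mathbb Z_{a,b}(t)$. Dominated convergence and the Cramér–Wold device finish the proof. $\square$

### Proof of Corollary 4.2

The variance $V_{a,b}$ is a sum, with positive weights free of $(a,b)$, of the squared $L^2$ norms of
$$
k_j^{a,b}=\varphi(t_2)k^{a,b}_{j,t_2}-\varphi(t_1)k^{a,b}_{j,t_1},
$$
where the last term is absent if $t_1=-\infty$. We have $k_j^{a+1,b+1}=k_j^{a,b}*\varphi$. By Plancherel's theorem, convolution with $\varphi$ strictly reduces the norm of every nonzero function in $L^2$. This proves the first claim.

If $t_1=-t_2$, the terms involving $b$ cancel, and $k_j^{a+1,b}=k_j^{a,b}*\varphi$. This function is nonzero exactly when $\rho_j\ne0$. $\square$
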